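\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{fact}[theor]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\mbbN}{\mathbb{N}}
\newcommand{\mbbQ}{\mathbb{Q}}
\newcommand{\dist}{\mathrm{dist}}

\title[Complete trees with unbounded height]{Random expansions of complete trees with unbounded height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $b \geq 2$, view the complete $b$-ary tree of height $h$ as a partial order, and expand it by one uniformly random unary relation. We prove that for every computable sequence of rational numbers in $[0,1]$ that is bounded away from $1$ there is a first-order sentence whose probability has, as $h \to \infty$, the same lower and upper limits as the sequence. It follows that the convergence law fails along every computable sequence of heights that tends to infinity, that the limit probabilities which do exist are exactly the limit computable reals in $[0,1]$, and that the almost sure theory is $\Pi^0_3$-complete. This happens although the monadic second-order theory of finite coloured trees is decidable. The proof does not interpret arithmetic in the random structure. It carries out computations in the recurrences that relate the probabilities at one height to those at the next.
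\end{abstract}

\maketitle

\section{Introduction}

\noindent
The zero-one law of Glebskii et al.\ \cite{GKLT} and Fagin \cite{Fag} has been extended to many settings in which a fixed base structure is expanded by random relations. One reason to want such laws is that they make inference independent of the size of the domain. If the probability of a query converges, and the limit can be computed, then one computation answers the query approximately for all large domains.

Koponen and Tousinejad \cite{KT} proved laws of this kind for base structures that are trees, thought of as hierarchies. Their trees have bounded height, and their method depends on it: a query is reduced to a formula that inspects only the boundedly many ancestors of its arguments. In this article we ask what happens in deep hierarchies. When the height is bounded, ``$x$ is an ancestor of $y$'' is definable from the parent relation. When it is unbounded we must put the ancestor relation in the signature, if queries are still to be able to say that an individual belongs to a community.

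Every branch is then a linear order, and a linear order with a random binary relation has no convergence law \cite{CHS}. So the case in which one can hope for a law is that of random \emph{unary} relations. Here the known results are encouraging. For randomly coloured linear orders, first-order probabilities converge, and monadic second-order probabilities converge along residue classes \cite{Lyn80, Lyn93}. Monadic second-order probabilities converge for uniformly random trees \cite{Woo}. For the randomly coloured infinite binary tree they are algebraic numbers that can be computed from the sentence \cite{NPS}. Moreover, the classical proofs of nonconvergence and undecidability \cite{CHS, KS, SS} interpret initial segments of arithmetic in the random structure. This cannot be done in coloured trees, whose monadic second-order theory is decidable \cite{Rab}. One might therefore expect a convergence law with computable limits, at least along residue classes of the height.

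We show that this is false already in a very simple case. Fix $b \geq 2$ and let $\mcT_h$ be the complete $b$-ary tree of height $h$. Its only relation is the ancestor order, so siblings are not ordered. Colour the vertices by independent fair coins and let $\mbbP_h(\varphi)$ be the probability of the first-order sentence $\varphi$. The sequence $(\mbbP_h(\varphi) : h \in \mbbN)$ is obviously computable. Our main result, Theorem~\ref{main}, says that as far as lower and upper limits are concerned there is almost no other constraint. \emph{For every computable sequence $(a_n)$ of rationals in $[0,1]$ that is bounded away from $1$ there is a first-order sentence $\varphi$ such that}
\[
\liminf_{h\to\infty} \mbbP_h(\varphi) = \liminf_{n\to\infty} a_n
\quad \text{and} \quad
\limsup_{h\to\infty} \mbbP_h(\varphi) = \limsup_{n\to\infty} a_n .
\]
The sentence is found effectively, and $h$ may be restricted to any computable sequence of heights that tends to infinity. Consequently:
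\begin{itemize}
\item[(a)] The convergence law fails along every such sequence of heights, in particular along every arithmetic progression.
\item[(b)] A number in $[0,1]$ is the limit probability of a first-order sentence if and only if it is the limit of a computable sequence of rationals.
\item[(c)] The set of sentences with limit probability $1$ and the set of sentences whose probability converges are both $\Pi^0_3$-complete.
\end{itemize}

The idea is to regard height as time, and the probability that a subtree satisfies a sentence as a signal that evolves in time. Since the quantifier depth is fixed, signals can only be built in finitely many layers, each using the earlier ones as coefficients. Critical branching processes give slowly decaying signals. Using these as rates, we obtain two probabilities whose difference oscillates while tending to $0$. The oscillation decays so slowly that it can push another branching process back and forth across its critical point, and this gives a reliable clock. Clocks of different speeds drive nested counters, which run through all tuples of positive integers. A Diophantine equation is tested on the counters, and its solutions steer the probability of the final sentence.

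\medskip
\noindent
{\bf Related work.}
Convergence laws for random expansions go back to Lynch \cite{Lyn80}. If only the parent relation is available, then the trees $\mcT_h$ have bounded degree and locality gives a convergence law. Koponen \cite{Kop} treats base structures of bounded degree in general. In \cite{KT} the number of children tends to infinity, while here it is fixed. Remark~\ref{thick} shows that this difference matters. Kaufmann and Shelah \cite{KS} realized every computable real in $[0,1]$ as a limit probability, using monadic second-order logic and random relations of higher arity. Adding a measure quantifier to monadic second-order logic on trees is known to cause undecidability \cite{MSM}. Our sentences cannot refer to probabilities.

Some of our devices have precedents. Potthoff \cite{Pot} observed that first-order logic can count depth modulo $2$ in ordered trees by following special paths, and Section~\ref{sec:trees} uses a random version of this idea. Oscillations on a logarithmic scale caused by complex eigenvalues are familiar from P\'olya urns \cite{Jan}. Representing signed weights by differences of probabilities, and encoding polynomials by weighted automata, are classical techniques \cite{SaSo, Tur}.

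\medskip
\noindent
{\bf Organization.}
Section~\ref{sec:prel} fixes notation and states the results that we quote. Section~\ref{sec:trees} interprets a more convenient random tree in the coloured complete tree. Section~\ref{sec:signals} develops the operations on signals, and Section~\ref{sec:clocks} builds clocks and counters. In Section~\ref{sec:follow} we make a signal follow a computable sequence. The main results are stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prel}

\noindent
We write $\mbbN = \{0,1,\ldots\}$ and $\mbbN^+ = \mbbN \setminus \{0\}$. All formulas are first-order. Trees are finite and rooted, and $x \leq y$ means that $x = y$ or that $x$ is an ancestor of $y$. If $x < y$ then $y$ is \emph{below} $x$. The \emph{level} of a vertex is its distance from the root, and its \emph{height} is the height of the subtree rooted in it.

The variable $t$ ranges over $\mbbN$, and $\lambda$ always abbreviates $\ln t$. We put $\ln_0 t = t$ and $\ln_{j+1} t = \ln \ln_j t$. The notation $f \asymp g$ means that $f/g$ lies between two positive constants for all large $t$. The letters $c, c'$ denote positive constants that may change from line to line.

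We use three classical results, which can be found in \cite{Har}, \cite{Mat} and \cite{Soa}, respectively.

\begin{fact}\label{GW}
Consider a Galton--Watson process whose offspring distribution has finite support and mean greater than $1$. The probability $\xi_t$ that generation $t$ is nonempty decreases to a limit $\xi > 0$, and $1 - \xi$ is the least fixed point in $[0,1]$ of the generating polynomial of the distribution.
\end{fact}

\begin{fact}[Davis, Putnam, Robinson, Matiyasevich]\label{DPRM}
From a program that enumerates a set $S \subseteq (\mbbN^+)^3$ one can compute $k \geq 3$ and a polynomial $D(n_1, \ldots, n_k)$ with integer coefficients such that $S$ is the projection, to the first three coordinates, of the set of zeros of $D$ in $(\mbbN^+)^k$.
\end{fact}

\begin{fact}[Kleene's recursion theorem]\label{rec}
For every total computable map $f$ from programs to programs there is a program $e$ that computes the same partial function as $f(e)$. Such an $e$ can be computed from a program for $f$.
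\end{fact}

\section{The base trees and an auxiliary random tree}\label{sec:trees}

\noindent
{\bf \em From now on an integer $b \geq 2$ is fixed.}

\begin{defin}
Let $\mcT_h$ be the $\{\leq\}$-structure of the tree in which all leaves are on level $h$ and all other vertices have $b$ children. Let $\sigma = \{\leq, P\}$, where $P$ is unary, and let $\mbbP_h$ be the uniform distribution on the expansions of $\mcT_h$ to $\sigma$. A vertex has \emph{colour} $1$ if it satisfies $P$ and colour $0$ otherwise.
\end{defin}

\noindent
It is easier to work with a tree in which children are numbered and vertices carry many random bits.

\begin{defin}\label{def:U}
Let $K \geq 3$ and let $\gamma = (\gamma_t : t \in \mbbN)$ be a sequence in $(0,1]$ with $\inf_t \gamma_t > 0$. The random tree $\mcU_0$ has a single vertex. The root of $\mcU_{t+1}$ is \emph{full} with probability $\gamma_t$. If it is full, it carries $K$ fair bits and has $K$ children, numbered $1, \ldots, K$. Otherwise it has one child, numbered $1$. The subtrees at the children are copies of $\mcU_t$, and all random choices are independent.

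We view $\mcU_t$ as a structure with the relations $\leq$, $E_i$ and $B_i$ for $i = 1, \ldots, K$. Here $E_i(x,y)$ says that $y$ is child number $i$ of $x$, and $B_i(x)$ says that $x$ is full and its bit number $i$ is $1$.
\end{defin}

\begin{prop}\label{interpretation}
For every $K \geq 3$ there are $L \in \mbbN^+$, a sequence $\gamma$ as in Definition~\ref{def:U}, and numbers $\xi_t$ that decrease to some $\xi > 0$, such that the following holds. For every sentence $\psi$ about $\mcU_t$ there is a $\sigma$-formula $\psi^*(x)$, whose truth depends only on the subtree rooted in $x$, such that
\[
\mbbP_h\big(\psi^*(v)\big) = \xi_t \cdot \mbbP(\mcU_t \models \psi)
\]
for all $h, t$ and every vertex $v$ of $\mcT_h$ with height in $[tL, (t+1)L)$. The number $L$, the formula $\psi^*$ and arbitrarily good approximations of $\xi$ can be computed from $K$ and $\psi$.
\end{prop}

\begin{proof}
\emph{Exits.} Let $R \in \mbbN^+$, to be chosen below, and put $L = 2K + 3R + 5$. Let $v$ have height at least $L$. For $x > v$ let $n_v(x)$ be the number of vertices $y \geq x$ that have colour $1$ and distance $L$ from $v$. Consider a path $v = v_0 < v_1 < \cdots < v_L$ in which each vertex is a child of the previous one. We call $v_L$ an \emph{exit} of $v$ if
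\begin{itemize}
\item[(a)] the colours of $v_{K+1}, \ldots, v_{L-1}$ form a word in $(0\{0,1\}^2)^R\, 0\, 1^{K+2}\, 0$, and
\item[(b)] $n_v(v_i) \neq n_v(x)$ for all $i = 1, \ldots, L$ and all siblings $x \neq v_i$ of $v_i$.
\end{itemize}
By (b), different exits of $v$ have different sequences $(n_v(v_1), \ldots, n_v(v_L))$. We order the exits by comparing these sequences lexicographically. The exits and their order are determined, invariantly under isomorphism, by the first $L$ levels below $v$. Hence they are first-order definable.

Condition (a) has probability $2^{-R-K-4}$, and it is independent of (b) because the two conditions concern different levels. Let $p_j$ be the largest point probability of the binomial distribution with parameters $b^j$ and $1/2$, so $p_j \leq \min(1/2, b^{-j/2})$. Check (b) for $i = L, L-1, \ldots, 1$ in this order. When $i = L-j$, the counts of the $b-1$ siblings have that binomial distribution and are independent of each other and of everything checked before. So (b) has probability at least
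\[
c_b = \prod_{j=0}^\infty (1-p_j)^{b-1} > 0 .
\]
The expected number of exits of $v$ is therefore at least $c_b b^L 2^{-R-K-4} \geq c_b 4^R$. Let $R$ be least such that the expected number exceeds $K$. Then $v$ has at least $K$ exits with some probability $p > 0$.

\emph{Chains.} A \emph{chain} from $v$ to $u$ is a sequence $v = u_0, \ldots, u_m = u$, with $m \geq 0$, in which each $u_{i+1}$ is an exit of $u_i$. We claim that the existence of a chain is first-order definable. For $v \leq u$, call a vertex $x$ with $v \leq x \leq u$ \emph{marked} if $x = v$, or if the $K+4$ vertices immediately preceding $x$ are below $v$ and spell $0\,1^{K+2}\,0$. Along a chain, every run of ones below $v$, other than the runs $1^{K+2}$ prescribed in (a), has length at most $K+1$. So the marked vertices are exactly the members of the chain. Thus there is a chain from $v$ to $u$ if and only if $u$ is marked and, of any two consecutive marked vertices, the second is an exit of the first. This proves the claim.

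Call $v$ \emph{alive} if there is a chain from $v$ to a vertex of height less than $L$. Let $v$ have height in $[tL, (t+1)L)$. The chains from $v$ form $t$ generations of a Galton--Watson process with a computable rational offspring distribution. So $v$ is alive with probability $\xi_t$, where $\xi_t$ and $\xi$ are as in Fact~\ref{GW}, and $\xi$ is an algebraic number that can be computed.

\emph{The interpreted tree.} For alive $v$ we define a tree $\mcU(v)$ with root $v$ recursively. If $v$ has height less than $L$, it is a leaf. If $v$ has at least $K$ alive exits, then it is full, its children are the first $K$ of them, and its bits are the colours of $v_1, \ldots, v_K$ on the path to its first child. Otherwise its only child is its first alive exit.

A vertex belongs to $\mcU(v)$ if and only if it is reached from $v$ by a chain in which every exit is a child in this sense. Using marked vertices, we see that $\mcU(v)$ and its relations are first-order definable with the parameter $v$. Let $\psi^*(x)$ say that $x$ is alive and $\mcU(x) \models \psi$.

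It remains to show that, given that $v$ is alive, $\mcU(v)$ is distributed as $\mcU_t$. This is clear for $t = 0$. For the step from $t$ to $t+1$, condition on the first $L$ levels below $v$ and on which exits of $v$ are alive. The colourings below the alive exits are then independent, each conditioned only on that exit being alive. By induction they give independent copies of $\mcU_t$. The first $K$ levels below $v$ have no influence on the exits of $v$ or on anything below them, so the bits of $v$ are fair and independent of the rest. Finally, the conditional probability that $v$ is full is a number $\gamma_t \geq p\,\xi^K$ that depends only on $t$.
\end{proof}

\section{Signals and their recurrences}\label{sec:signals}

\noindent
{\bf \em In Sections~\ref{sec:signals}--\ref{sec:follow} we work with the trees $\mcU_t$.} Each sentence that we construct mentions finitely many of the symbols $E_i$ and $B_i$. What we prove about it holds for every $K$ for which these symbols are available, and for every $\gamma$ as in Definition~\ref{def:U}. \emph{The sentences do not depend on $\gamma$.} Implied constants and the meaning of ``large'' may depend on $\gamma$.

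\begin{defin}
(i) A \emph{signal} is a function $x(t) = \mbbP(\mcU_t \models \psi)$, where $\psi$ is a sentence.

(ii) A \emph{test} is a condition on a full vertex $v$ which is a Boolean combination of statements $B_i(v)$ and of statements ``the subtree at child number $i$ of $v$ satisfies $\psi$'' with $i \geq 3$. Vertices that are not full pass no test. The \emph{rate} of a test is the function that maps $t$ to the probability that the root of $\mcU_{t+1}$ passes it, given that the root is full.
\end{defin}

\noindent
Tests are first-order definable. At a full vertex, tests that use different bits and children are independent. Hence all signals and the constant $1/2$ are rates, and the rates are closed under products and under $\alpha \mapsto 1 - \alpha$. Whenever we combine tests we let them use different bits and children.

\begin{lem}\label{polynomials}
(i) If $Q_1, \ldots, Q_m$ are polynomials in signals with coefficients in $\mbbN$, then for some constant $\kappa > 0$ there are mutually exclusive tests with rates $\kappa Q_1, \ldots, \kappa Q_m$.

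(ii) If $f$ is a polynomial in signals with integer coefficients, then $(1 + \kappa f)/2$ is a rate for some constant $\kappa > 0$.
\end{lem}

\begin{proof}
(i) List the monomials of all $Q_i$, each as many times as its coefficient prescribes. Suppose that the list has at most $2^j$ entries and let $\kappa = 2^{-j}$. Use $j$ bits to select an entry, or none, so that each entry has probability $\kappa$. Test number $i$ requires that the selected entry comes from $Q_i$ and that a test with this monomial as its rate is passed.

(ii) Write $f = Q_1 - Q_2$ and take two tests as in (i). Accept if the first is passed, reject if the second is passed, and otherwise let a new bit decide.
\end{proof}

\noindent
On the right-hand side of a recurrence we often omit the argument $t$.

\begin{lem}\label{recursion}
Let three mutually exclusive tests, called \emph{stop}, \emph{continue} and \emph{split}, have rates $\alpha$, $\beta$ and $\zeta$. Then there is a signal $x$ with $x(0) = 1$ and
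\[
x(t+1) = (1 - \gamma_t)x + \gamma_t\big(\alpha + \beta x + \zeta(2x - x^2)\big).
\]
\end{lem}

\begin{proof}
Take the sentence which says that there is a vertex $u$, which is a leaf or passes \emph{stop}, such that every $v < u$ satisfies one of the following:
\begin{itemize}
\item $v$ is not full;
\item $v$ passes \emph{continue} and the path to $u$ goes through its first child;
\item $v$ passes \emph{split} and the path to $u$ goes through its first or second child.
\end{itemize}
The tests at a full root are independent of the subtrees at its first two children, so the recurrence follows.
\end{proof}

\noindent
In particular, given mutually exclusive tests with rates $\alpha$ and $\alpha'$, we can take $\beta = 1 - \alpha - \alpha'$ and $\zeta = 0$. This gives a signal with
\begin{equation}\label{latch}
x(t+1) = x + \gamma_t\big(\alpha(1-x) - \alpha' x\big).
\end{equation}
Next we use critical branching to get slowly decaying signals.

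\begin{lem}\label{slow}
There are positive signals $x_1, x_2, \ldots$ such that, if $r_j = x_1 \cdots x_j$, then for all $j \geq 1$,
\[
x_j(t) \asymp \frac{1}{\ln_{j-1} t}, \qquad \sum_{s<t} r_j(s) \asymp \ln_j t, \qquad
x_j(t) = \prod_{s<t}\Big(1 - \frac{\gamma_s r_j(s)}{2}\Big).
\]
\end{lem}

\begin{proof}
Put $r_0 = 1$ and argue by induction on $j$. Lemma~\ref{recursion} with $\alpha = 0$, $\beta = 1 - r_{j-1}$ and $\zeta = r_{j-1}/2$ gives a signal with $x_j(0) = 1$ and
\[
x_j(t+1) = x_j - \gamma_t r_{j-1} x_j^2/2 = x_j(1 - \gamma_t r_j/2).
\]
This proves the product formula. It also shows that $1/x_j(t+1) - 1/x_j(t)$ lies between $\gamma_t r_{j-1}/2$ and $\gamma_t r_{j-1}$. Hence $1/x_j(t) \asymp \sum_{s<t} r_{j-1}(s) \asymp \ln_{j-1} t$. So $r_j \asymp 1/(\ln_0 t \cdots \ln_{j-1} t)$, which is the derivative of $\ln_j t$.
\end{proof}

\noindent
{\bf \em We keep the notation $x_j$ and $r_j$.} Note that $x_1 \asymp 1/t$ and $x_2 \asymp 1/\lambda$. The next lemma detects the sign of a small difference of probabilities, provided that the difference changes slowly.

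\begin{lem}[Amplification]\label{amplifier}
Let $C \in \mbbN^+$ and let $f$ be a polynomial in signals with integer coefficients such that $|f(t+1) - f(t)| = O(\lambda^{-2C-6})$. Then there is a signal $g$ such that for all large $t$,
\begin{itemize}
\item[(i)] if $f(t) \leq \lambda^{-C-2}$ then $g(t) \leq t^{-10}$, and
\item[(ii)] if $f(t) \geq \lambda^{-C}$ then $g(t) \geq \lambda^{-C-1}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u = f - x_2^{C+1}$ and choose $\kappa > 0$ such that $(1 + \kappa u)/2$ is a rate. Apply Lemma~\ref{recursion} with $\alpha = x_1^{12} \asymp t^{-12}$, $\beta = 0$ and $\zeta = (1-\alpha)(1 + \kappa u)/2$. We get a signal with
\begin{equation}\label{logistic}
g(t+1) = (1 - \gamma_t)g + \gamma_t\big(\alpha + (1-\alpha)(1 + \kappa u)(g - g^2/2)\big).
\end{equation}
Fix a large $t$, let $m = \lceil \lambda^{C+3} \rceil$, and let $s$ range over $[t-m, t]$. Then $f(s) = f(t) + O(\lambda^{-C-3})$ and $x_2(s)^{C+1} \asymp \lambda^{-C-1}$.

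(i) In this case $u(s) \leq -c\lambda^{-C-1}$, so \eqref{logistic} gives
\[
g(s+1) \leq (1 - c'\lambda^{-C-1})g(s) + O(t^{-12}).
\]
Hence $g(t) \leq \exp(-c'\lambda^2) + O(mt^{-12}) \leq t^{-10}$.

(ii) In this case $\kappa u(s) \geq \delta$, where $\delta = \kappa\lambda^{-C}/2$. Since $t$ is large we have $(1-\alpha(s))(1+\delta)(1-\delta/4) \geq 1 + \delta/2$. The right-hand side of \eqref{logistic} is nondecreasing in $g \in [0,1]$, so
\[
g(s+1) \geq (1 + \gamma_s\delta/2)\min\big(g(s), \delta/2\big).
\]
The term $\gamma_t\alpha$ in \eqref{logistic} ensures that $g(t-m+1) \geq t^{-13}$. The product of the remaining $m-1$ factors $1 + \gamma_s\delta/2$ is at least $\exp(c\lambda^3) > t^{13}$. Therefore $g(t) \geq \delta/2 \geq \lambda^{-C-1}$.
\end{proof}

\section{Clocks and counters}\label{sec:clocks}

\noindent
The \emph{spine} of $\mcU_t$ is the path from the root that always goes to the first child. For $s < t$ we call its vertex of height $s+1$ \emph{step $s$}, so time runs from the leaf towards the root. Step $s$ passes a test of rate $\alpha$ with probability $\gamma_s\alpha(s)$. Tests at different steps look at disjoint parts of the tree. So the outcomes at different steps are independent, and their distribution does not depend on $t$.

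Given finitely many tests, we may therefore regard their outcomes along the spine of $\mcU_t$ as the first $t$ positions of one infinite random word. Every first-order property of this initial segment, with its order, is expressed by a sentence about $\mcU_t$.

\subsection{Clocks}

\begin{lem}\label{clock}
For every $j \geq 2$ there are signals $g^+, g^-$ and an increasing function $\theta$, with $\theta(0) = 0$ and $\theta(t+1) - \theta(t) \asymp r_j(t)$, such that the following holds. Let $\tau_p$ be the least $t$ with $\theta(t) \geq p\pi$. If $p \in \mbbN$ is large and $\epsilon$ is the sign of $(-1)^p$, then
\begin{itemize}
\item[(i)] $g^{-\epsilon}(t) \leq t^{-10}$ for $\tau_p \leq t < \tau_{p+1}$, and
\item[(ii)] $g^{\epsilon}(t) \geq \lambda^{-5}$ for $\frac32\tau_p \leq t \leq 2\tau_p$.
\end{itemize}
\end{lem}

\begin{proof}
Take four mutually exclusive tests, each of rate $r_j/8$, and label a step by $0$, $1$, $2$ or $3$ if it passes the corresponding test. For $m$ modulo $4$, let $y_m(t)$ be the probability that the labels on the steps before $t$ form an initial segment of $01230123\ldots$ whose length is congruent to $m$. This is a first-order property, since it only concerns the first label, the last label and pairs of consecutive labels. So each $y_m$ is a signal. With $\rho = \gamma_t r_j/8$ we have
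\[
y_m(t+1) = (1 - 4\rho)y_m + \rho\, y_{m-1}.
\]
Thus $z = y_0 + \mathrm{i}y_1 - y_2 - \mathrm{i}y_3$ satisfies $z(0) = 1$ and $z(t+1) = (1 - 4\rho + \mathrm{i}\rho)z$. So $z$ has the argument $\theta$ given by $\theta(0) = 0$ and
\[
\theta(t+1) - \theta(t) = \arctan\frac{\rho}{1-4\rho} \asymp r_j(t).
\]
Since $r_j \leq r_2$, the product formula of Lemma~\ref{slow} gives
\[
|z(t)| \geq \prod_{s<t}(1 - \gamma_s r_j(s)/2) \geq x_2(t) \geq c/\lambda .
\]

Let $f = y_1 - y_3 = |z|\sin\theta$. Its increments are $O(1/t)$, so we may apply Lemma~\ref{amplifier} with $C = 4$ to $f$ and to $-f$. Call the resulting signals $g^+$ and $g^-$. If $\tau_p \leq t < \tau_{p+1}$ then $-\epsilon f(t) \leq 0$, which gives (i). If $\frac32\tau_p \leq t \leq 2\tau_p$ then $\theta(t) - p\pi \asymp t\,r_j(t)$, and $t\,r_j(t)$ tends to $0$ but is eventually greater than $\lambda^{-2}$. Hence $\epsilon f(t) \geq c\lambda^{-3} \geq \lambda^{-4}$, which gives (ii).
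\end{proof}

\noindent
{\bf \em For the rest of this section we fix $k \in \mbbN^+$.} For $i = 0, \ldots, k$ let $\theta_i$, $\tau^i_p$ and $g_i^\pm$ be given by Lemma~\ref{clock} with $j = k+2-i$. We refer to these data as \emph{clock $i$}. Clock $0$ is the slowest. By Lemma~\ref{slow}, every $\theta_i$ is unbounded and
\begin{align}
&\theta_i(mt) - \theta_i(t) \to 0 \ \text{ for each fixed $m \in \mbbN^+$, so } \ \tau^i_{p+1}/\tau^i_p \to \infty, \label{long}\\
&\theta_i(t+1) - \theta_i(t) = o\big(\theta_{i'}(t+1) - \theta_{i'}(t)\big) \ \text{ if } i < i'. \label{faster}
\end{align}

\begin{defin}
For each clock $i$ take two mutually exclusive tests with rates $x_2^8 g_i^+/2$ and $x_2^8 g_i^-/2$. A step that passes one of them is a \emph{pulse} of clock $i$, with sign $+$ or $-$, respectively. A \emph{switch} is a pulse such that the previous pulse of the same clock exists and has the opposite sign.

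The interval $[\tau^i_p, \tau^i_{p+1})$ is \emph{phase $p$} of clock $i$. Its \emph{sign} is that of $(-1)^p$ and its \emph{opening} is $[\tau^i_p, 2\tau^i_p]$. The clock is \emph{accurate from $t_0$} if every pulse at a step $s \geq t_0$ has the sign of its phase, and every opening that begins at or after $t_0$ contains a pulse.
\end{defin}

\noindent
Pulses and switches are random, but phases and openings are not.

\begin{lem}\label{accuracy}
Each clock is accurate from $t_0$ with probability $1 - O(t_0^{-9})$. If $t_0$ is large, clock $i$ is accurate from $t_0$ and $\tau^i_{p-1} \geq t_0$, then phase $p$ of clock $i$ contains exactly one switch of that clock. This switch lies in the opening and has the sign of the phase.
\end{lem}

\begin{proof}
By Lemma~\ref{clock}(i), a large step $s$ is a pulse of the wrong sign with probability at most $s^{-10}$. By Lemma~\ref{clock}(ii), an opening $[\tau, 2\tau]$ with large $\tau$ contains no pulse with probability at most $\exp(-c\tau(\ln\tau)^{-13})$. Summing over all integers $s, \tau \geq t_0$ gives the first claim.

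By \eqref{long}, late openings are contained in their phases. Under the assumptions of the second claim, phases $p-1$ and $p$ both have pulses in their openings, and all their pulses have the right sign. So the first pulse in phase $p$ is its only switch.
\end{proof}

\subsection{Counters}

We want to count the switches of clock $i$ since the last switch of clock $i-1$. If openings of the two clocks overlap, the result is not predictable. To avoid this we count only switches of one sign, and keep a counter for each choice of signs.

\begin{defin}
Let $\eta = (\eta_1, \ldots, \eta_k) \in \{+,-\}^k$ and put $\eta_0 = +$. An \emph{$i$-tick} (for $\eta$) is a switch of clock $i$ with sign $\eta_i$. For $i = 1, \ldots, k$ let $N^\eta_i(t)$ be the number of $i$-ticks before $t$ that are later than all $(i-1)$-ticks before $t$. Let $N^\eta = (N^\eta_1, \ldots, N^\eta_k)$.
\end{defin}

\noindent
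In every late positive phase of clock $0$, one of these counters visits any prescribed tuple.

\begin{lem}\label{visit}
Let $\bar n \in (\mbbN^+)^k$. For every large even $p$ there are $\eta$, an integer $t^*$ with $\tau^0_p < t^* < 2t^* < \tau^0_{p+1}$, and an event of probability $1 - O\big((\ln \tau^0_{p+2})^{-9}\big)$ on which
\begin{itemize}
\item[(i)] $N^\eta(t) = \bar n$ for $t^* \leq t \leq 2t^*$, and
\item[(ii)] $N^{\eta'}_1(t) \geq n_1 - 1$ for all $\eta'$ and $t^* \leq t \leq \tau^0_{p+2}$.
\end{itemize}
\end{lem}

\begin{proof}
We take the event that all clocks are accurate from $\tau^0_{p-1}$. Since $\theta_0(t) \asymp \ln_{k+2} t$, we have $\theta_0(\lceil \ln t \rceil) = o(\theta_0(t))$. On the other hand $\theta_0(\tau^0_{p-1})/\theta_0(\tau^0_{p+2}) \to 1$. So $\tau^0_{p-1} \geq \ln\tau^0_{p+2}$ for large $p$, and the event has the required probability by Lemma~\ref{accuracy}.

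By \eqref{faster}, the number of phases of a clock $i \geq 1$ that begin during phase $p-1$ of clock $0$ tends to infinity. Hence, on our event, the conclusion of Lemma~\ref{accuracy} holds for every phase of every clock that contains a step $s \geq \tau^0_p$.

We now choose $\eta$ and $t^*$, without reference to the random word. Put $t_0 = \tau^0_p$ and suppose that $t_{i-1}$ has been defined. By \eqref{long}, at most one opening of clock $i$ meets $[t_{i-1}, 2t_{i-1}]$. Choose $\eta_i$ so that no such opening belongs to a phase of sign $\eta_i$. Among the phases of clock $i$ that have sign $\eta_i$ and begin after $2t_{i-1}$, let phase number $n_i$ begin at $t_i$. Finally let $t^* = 3t_k$.

On $[t_{i-1}, t_i]$ the function $\theta_i$ increases by $O(1)$. By \eqref{faster}, the functions $\theta_0, \ldots, \theta_{i-1}$ increase by $o(1)$ there. By \eqref{long}, all of $\theta_0, \ldots, \theta_k$ increase by $o(1)$ on $[t_k, 2t^*]$. So for every $i = 0, \ldots, k$, the numbers $t_i$ and $2t^*$ belong to the same phase of clock $i$. In particular $2t^* < \tau^0_{p+1}$.

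Let $t^* \leq t \leq 2t^*$. On our event the last $(i-1)$-tick before $t$ lies in $[t_{i-1}, 2t_{i-1}]$. By the choice of $\eta_i$, an $i$-tick is later than it if and only if the phase of that $i$-tick begins after $2t_{i-1}$. Exactly $n_i$ such ticks occur before $t$, which proves (i).

The next $0$-tick is not earlier than $\tau^0_{p+2}$. Between the $n_1$ switches of clock $1$ that were just counted there are $n_1 - 1$ switches of the opposite sign. This proves (ii).
\end{proof}

\noindent
We have no sentence that evaluates a polynomial on the counters. However, a probability can do so, up to a positive weight.

\begin{lem}\label{moments}
Let $d \in \mbbN^+$ and $w(\bar n) = 2^{-d(n_1 + \cdots + n_k)}$. For a polynomial $Q(n_1, \ldots, n_k)$ of degree at most $d$ put
\[
\langle Q \rangle_\eta(t) = \mbbE\big[\,w(N^\eta(t))\,Q(N^\eta(t))\,\big].
\]
If $Q = n_1^{d_1}\cdots n_k^{d_k}$ then $\langle Q \rangle_\eta$ is a signal. For every $Q$ we have $|\langle Q \rangle_\eta(t+1) - \langle Q \rangle_\eta(t)| = O(\lambda^{-8})$.
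\end{lem}

\begin{proof}
Reserve $kd$ bits that the tests for pulses do not use, and index them by pairs $(i,j)$ with $1 \leq i \leq k$ and $1 \leq j \leq d$. The set of steps counted by $N_i = N^\eta_i(t)$ is first-order definable and consists of full vertices. Consider the sentence which says, for all $i$ and $j$, that the number of these steps at which bit $(i,j)$ equals $1$ is one if $j \leq d_i$ and zero if $j > d_i$. Given the pulses, its probability is
\[
\prod_{i=1}^k \big(N_i 2^{-N_i}\big)^{d_i}\big(2^{-N_i}\big)^{d-d_i} = w(N^\eta(t))\,Q(N^\eta(t)).
\]
This proves the first claim. For the second, note that $wQ$ is bounded on $\mbbN^k$ and that $N^\eta(t+1) = N^\eta(t)$ unless step $t$ is a pulse, which has probability $O(x_2^8)$.
\end{proof}

\section{Following a computable sequence}\label{sec:follow}

\begin{prop}\label{follow}
From any program $e$ one can compute a sentence $\psi_e$, with signal $Y_e$, such that the following holds. If $e$ computes an infinite sequence $q_1, q_2, \ldots$ in $\mbbQ \cap (0,1)$, then
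\[
\liminf_{m\to\infty} q_m \leq \liminf_{t\to\infty} Y_e(t) \leq \limsup_{t\to\infty} Y_e(t) \leq \limsup_{m\to\infty} q_m .
\]
\end{prop}

\begin{proof}
\emph{The construction.} Let $S$ be the set of $(n_1,n_2,n_3) \in (\mbbN^+)^3$ such that $e$, on input $n_1$, halts with output $n_2/(n_2+n_3)$. Let $k$ and $D$ be given by Fact~\ref{DPRM}, and let $M = n_1 \cdots n_k$. We use the clocks and counters of Section~\ref{sec:clocks} for this $k$. Take $d$ at least as large as the degrees of the following three polynomials, and put
\[
A_\eta = \langle M n_2 \rangle_\eta, \qquad A'_\eta = \langle M n_3 \rangle_\eta, \qquad
F_\eta = \big\langle M(n_2+n_3)(1 - n_1 D^2) \big\rangle_\eta .
\]
Note that $F_\eta \leq A_\eta + A'_\eta$. Let $v_\eta = A_\eta/(A_\eta + A'_\eta)$, with $v_\eta = 0$ if the denominator is $0$. By Lemma~\ref{moments} we can apply Lemma~\ref{amplifier} to $F_\eta$ with $C = 1$. We get signals $g_\eta$ such that for large $t$,
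\begin{equation}\label{gate}
F_\eta \leq \lambda^{-3} \ \Longrightarrow \ g_\eta \leq t^{-10}, \qquad
F_\eta \geq \lambda^{-1} \ \Longrightarrow \ g_\eta \geq \lambda^{-2}.
\end{equation}

By Lemma~\ref{polynomials} there are mutually exclusive tests with rates $\kappa\sum_\eta g_\eta A_\eta$ and $\kappa\sum_\eta g_\eta A'_\eta$. So \eqref{latch} gives a signal $X$ with
\begin{equation}\label{X}
X(t+1) = X + \sum_\eta \mu_\eta\,(v_\eta - X), \qquad \mu_\eta = \gamma_t\kappa\, g_\eta(A_\eta + A'_\eta),
\end{equation}
where $\sum_\eta \mu_\eta \leq 1$. Using \eqref{latch} again, with the rates $g_0^- X$ and $g_0^-(1-X)$, we get a signal $Y = Y_e$ with
\begin{equation}\label{Y}
Y(t+1) = Y + \gamma_t\, g_0^-\,(X - Y).
\end{equation}
Let $\psi_e$ be its sentence. Every step of the construction is effective, whatever $e$ computes. Informally, $X$ stores the value $n_2/(n_2+n_3)$ of the most recently detected zero of $D$, and $Y$ copies $X$ during the negative phases of clock $0$.

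\emph{The analysis.} Suppose that $e$ computes an infinite sequence $(q_m)$ in $\mbbQ \cap (0,1)$. For $\delta > 0$ let $J_\delta = [\liminf q_m - \delta,\ \limsup q_m + \delta]$. Fix $\delta > 0$ and choose an integer $m \geq 1/\delta$ such that $q_{m'} \in J_\delta$ for all $m' \geq m$. Fix a zero $\bar n^* \in (\mbbN^+)^k$ of $D$ with first coordinate $m+1$. Let $p$ be large and even, and let $\eta^*$ and $t^*$ be given by Lemma~\ref{visit} for $\bar n^*$.

\medskip
\noindent
{\bf Claim.} \emph{If $t^* \leq t \leq \tau^0_{p+2}$, then for every $\eta$ either $g_\eta(t) \leq t^{-10}$ or $v_\eta(t) \in J_{3\delta}$.}

\smallskip
\noindent
By \eqref{gate} we may assume that $F_\eta > \lambda^{-3}$, and hence that $A_\eta + A'_\eta > \lambda^{-3}$. Define a probability distribution $\nu$ by
\[
\nu(\bar n) = \frac{\mbbP(N^\eta(t) = \bar n)\; w(\bar n)\, M(\bar n)\,(n_2+n_3)}{A_\eta + A'_\eta}.
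\]
Because of the factor $M$, it is concentrated on $(\mbbN^+)^k$. We have
\[
v_\eta = \mbbE_\nu\Big[\frac{n_2}{n_2+n_3}\Big] \qquad \text{and} \qquad
\mbbE_\nu\big[n_1 D^2\big] = 1 - \frac{F_\eta}{A_\eta + A'_\eta} < 1 .
\]
As $D$ takes integer values, the second formula gives $\nu(n_1 \geq m \text{ and } D \neq 0) < 1/m \leq \delta$. By Lemma~\ref{visit}(ii), $\mbbP(N^\eta_1(t) < m) = O(\lambda^{-9})$. Since $wM(n_2+n_3)$ is bounded, it follows that $\nu(n_1 < m) = O(\lambda^{-6}) \leq \delta$. Every other tuple in the support of $\nu$ is a zero of $D$ with $n_1 \geq m$, and so satisfies $n_2/(n_2+n_3) = q_{n_1} \in J_\delta$. This proves the claim.

\medskip
The function $\dist(\cdot, J_{3\delta})$ is convex, and \eqref{X} expresses $X(t+1)$ as a convex combination of $X(t)$ and the numbers $v_\eta(t)$. So for $t^* \leq t \leq \tau^0_{p+2}$ the claim gives
\begin{equation}\label{contract}
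\dist(X(t+1), J_{3\delta}) \leq \big(1 - \mu_{\eta^*}(t)\big)\dist(X(t), J_{3\delta}) + O(t^{-10}).
\end{equation}
For $t^* \leq t \leq 2t^*$, Lemma~\ref{visit}(i) shows that
\[
F_{\eta^*}(t) = w(\bar n^*)M(\bar n^*)(n^*_2 + n^*_3) + o(1)
\]
as $p \to \infty$. The main term is a positive constant, so $\mu_{\eta^*}(t) \geq c\lambda^{-2}$ by \eqref{gate}. Iterating \eqref{contract}, we find that
\[
\dist(X(t), J_{3\delta}) \leq \exp\big(-c\,t^*(\ln 2t^*)^{-2}\big) + O\big((t^*)^{-9}\big)
\]
for $2t^* \leq t \leq \tau^0_{p+2}$. This range includes phase $p+1$ of clock $0$. Hence $X(t) \in J_{4\delta}$ for all large $t$ in the negative phases of clock $0$.

For large $t$ in the positive phases we have $g_0^-(t) \leq t^{-10}$. So \eqref{Y} gives, for all large $t$,
\[
\dist(Y(t+1), J_{4\delta}) \leq \big(1 - \gamma_t g_0^-(t)\big)\dist(Y(t), J_{4\delta}) + t^{-10}.
\]
By Lemma~\ref{clock}(ii), $\sum_t \gamma_t g_0^-(t) = \infty$. Therefore $\dist(Y(t), J_{4\delta}) \to 0$. Since $\delta$ was arbitrary, the proposition follows.
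\end{proof}

\section{The main results}\label{sec:main}

\noindent
We return to the coloured trees $\mcT_h$. Two difficulties remain. The signal $Y_e$ may skip terms of the sequence, and the passage from $\mcU_t$ to $\mcT_h$ distorts probabilities in a way that depends on the sentence. The recursion theorem removes both.

\begin{theor}\label{main}
Let $b \geq 2$ and let $(h_n : n \in \mbbN^+)$ be a computable sequence in $\mbbN$ that tends to infinity. Given a rational $\varepsilon \in (0,1)$ and a program for a sequence $(a_n : n \in \mbbN^+)$ of rationals in $[0, 1-\varepsilon]$, one can compute a first-order sentence $\varphi$ over $\{\leq, P\}$ such that
\[
\liminf_{n\to\infty} \mbbP_{h_n}(\varphi) = \liminf_{n\to\infty} a_n
\quad \text{and} \quad
\limsup_{n\to\infty} \mbbP_{h_n}(\varphi) = \limsup_{n\to\infty} a_n .
\]
\end{theor}

\begin{proof}
Let $e$ be any program and let $\psi_e$ be given by Proposition~\ref{follow}. Let $K \geq 3$ be least such that all symbols of $\psi_e$ are available, and apply Proposition~\ref{interpretation}. Recall that $\psi_e$ has the stated property for every $\gamma$, and so for the one obtained here. Compute $\ell$ such that $(1-\xi)^{b^\ell} < \varepsilon$. Let $\varphi_e$ say that some vertex on level $\ell$ satisfies $\psi_e^*$. These vertices have disjoint subtrees, so for $h \geq \ell$ and $t = \lfloor (h-\ell)/L \rfloor$,
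\[
\mbbP_h(\varphi_e) = 1 - \big(1 - \xi_t Y_e(t)\big)^{b^\ell} = G_e(Y_e(t)) + o(1),
\]
where $G_e(y) = 1 - (1 - \xi y)^{b^\ell}$. The function $G_e$ is continuous and increasing on $[0,1]$. Hence, if $e$ computes an infinite sequence $(q_m)$ in $\mbbQ \cap (0,1)$, then
\begin{equation}\label{sandwich}
\liminf_m G_e(q_m) \leq \liminf_h \mbbP_h(\varphi_e) \leq \limsup_h \mbbP_h(\varphi_e) \leq \limsup_m G_e(q_m).
\end{equation}
Moreover $G_e(0) = 0$ and $G_e(1) > 1 - \varepsilon$. So from $e$ and $n$ we can compute $c_n \in \mbbQ \cap (0,1)$ with $|G_e(c_n) - a_n| < 1/n$.

Let $f(e)$ be a program for the sequence that is produced in stages $n = 1, 2, \ldots$ as follows. In stage $n$, for $i = n, n+1, \ldots$ in turn, append $c_n$ to the sequence and compute the rational number $\mbbP_{h_i}(\varphi_e)$. Go to stage $n+1$ as soon as
\begin{equation}\label{hit}
|\mbbP_{h_i}(\varphi_e) - a_n| < 1/n .
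\end{equation}
The sequence is infinite whether or not every stage ends. By Fact~\ref{rec} we can compute an $e$ that produces the same sequence $(q_m)$ as $f(e)$. Let $\varphi = \varphi_e$.

Suppose that stage $n$ never ends. Then $q_m = c_n$ for all large $m$, so $\mbbP_h(\varphi) \to G_e(c_n)$ by \eqref{sandwich}. But then \eqref{hit} holds for all large $i$, a contradiction. Hence $(q_m)$ consists of $c_1, c_2, \ldots$, each occurring in a finite nonempty block. By \eqref{sandwich}, all limit points of $\mbbP_h(\varphi)$ lie between $\liminf a_n$ and $\limsup a_n$. By \eqref{hit}, both of these numbers are limit points of $\mbbP_{h_i}(\varphi)$.
\end{proof}

\begin{cor}\label{nolaw}
For every computable sequence $(h_n)$ that tends to infinity and every $\varepsilon > 0$ there is a sentence $\varphi$ such that $\liminf_n \mbbP_{h_n}(\varphi) = 0$ and $\limsup_n \mbbP_{h_n}(\varphi) \geq 1 - \varepsilon$.
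\end{cor}

\begin{proof}
We may assume that $\varepsilon \in \mbbQ \cap (0,1)$. Let $a_n$ alternate between $0$ and $1 - \varepsilon$.
\end{proof}

\noindent
A real number is \emph{limit computable} if it is the limit of a computable sequence of rationals.

\begin{cor}\label{limits}
A number $a \in [0,1]$ equals $\lim_{h\to\infty}\mbbP_h(\varphi)$ for some sentence $\varphi$ if and only if $a$ is limit computable.
\end{cor}

\begin{proof}
The condition is necessary because $\mbbP_h(\varphi)$ is rational and computable from $h$. Conversely, a limit computable $a < 1$ is the limit of a computable sequence of rationals in some interval $[0, 1-\varepsilon]$, and Theorem~\ref{main} applies with $h_n = n$. For $a = 1$ take a valid sentence.
\end{proof}

\begin{cor}\label{complexity}
(i) The set of sentences $\varphi$ such that $\mbbP_h(\varphi) \to 1$, and the set of sentences $\varphi$ such that $\mbbP_h(\varphi)$ converges, are $\Pi^0_3$-complete under many-one reductions.

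(ii) Let $\delta < 1/2$. There is no algorithm which, for every sentence whose probability converges, outputs a number within $\delta$ of the limit.
\end{cor}

\begin{proof}
(i) Both sets are $\Pi^0_3$, by the definition of a limit and by Cauchy's criterion. Let $Z$ be a $\Pi^0_3$-set. Finiteness of computably enumerable sets is $\Sigma^0_2$-complete \cite{Soa}. So there are uniformly computably enumerable sets $W_{z,i}$ such that $z \in Z$ if and only if $W_{z,i}$ is finite for all $i \in \mbbN$.

Identify $n$ with a pair $(i,s)$ by a computable bijection. Let $a_n = 2^{-i-1}$ if a new element enters $W_{z,i}$ at stage $s$, and let $a_n = 0$ otherwise. Then $\liminf a_n = 0$, and $\limsup a_n = 0$ if and only if $z \in Z$. Let $\varphi$ be given by Theorem~\ref{main} with $h_n = n$ and $\varepsilon = 1/2$. If $z \in Z$ then $\mbbP_h(\neg\varphi) \to 1$, and otherwise $\mbbP_h(\neg\varphi)$ does not converge.

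(ii) Choose a rational $\varepsilon \in (0,1)$ with $1 - \varepsilon > 2\delta$. Given a machine, let $a_n = 1 - \varepsilon$ if it halts within $n$ steps and $a_n = 0$ otherwise. The probability of the resulting sentence converges, and an approximation of the limit within $\delta$ tells whether the machine halts.
\end{proof}

\begin{rem}
Averaging over the height does not restore convergence. The proof of Theorem~\ref{main} uses only two properties of the numbers $\mbbP_{h_i}(\varphi)$. They are rationals computable from $i$ and $\varphi$, and their limit points lie between the lower and upper limits of $\mbbP_h(\varphi)$. So the theorem also holds with these numbers replaced by the Ces\`aro means, or by the logarithmic means, of $\mbbP_h(\varphi)$.
\end{rem}

\begin{rem}\label{thick}
If the number of children is large compared with the logarithm of the size of the tree, as it is under the main assumption of \cite{KT}, then unbounded height can only cause periodicity. Consider uniformly coloured trees with $s_n \geq 2$ vertices, in which all leaves are on level $h_n$ and every other vertex has at least $m_n$ children. Suppose that $m_n/\ln s_n \to \infty$.

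Fix a quantifier rank. By an Ehrenfeucht--Fra\"iss\'e game, there is $r$ such that the type of this rank of a coloured tree is determined by the colour of the root and by the number of its children of each type, counted up to $r$. By the Chernoff bound and a union bound, with probability tending to $1$ every nonleaf has at least $r$ children of each colour. In that case the type of a subtree depends only on its height and the colour of its root, and the pair of types at height $h+1$ is a fixed function of the pair at height $h$. So the probability of any sentence differs by $o(1)$ from an eventually periodic function of $h_n$ with values in $\{0, \frac12, 1\}$.

Our results do not cover the range between this case and Theorem~\ref{main}, where the number of children tends to infinity but not faster than the logarithm of the size.
\end{rem}

\end{document}
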